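# Rigid Colourings and Exact Rado Numbers for $ax+ay=bz$ with $b/a$ Just Above 1 or Just Below 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coprime positive integers $a,b$, the Rado number $R_k(a,b)$ is the least $N$ for which every $k$-colouring of $\{1,\dots,N\}$ has a monochromatic solution of $ax+ay=bz$. From the output of a SAT solver, Ahmed, Zaman and Bright extracted a layered colouring which shows that $R_3(a,a+1)\ge a^3(a+1)$ for odd $a\ge7$. We ask whether such layers must appear in *every* long 3-colouring without a monochromatic solution. We prove that they must, provided that $N/a^3$ is sufficiently large and $b/a\in(1,2)$ is sufficiently close to $1$ or $2$. For these ratios we deduce their conjectured formula $R_3(a,b)=a^3b$ for odd $a$. For $a$ of either parity we obtain $R_3(a,b)=(2^{-v_2(a)}+o(1))\,a^3b$ as $b/a$ approaches an end of $(1,2)$. Hence $R_3(a,a+1)$ is not eventually a quasi-polynomial.

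## 1. Introduction

A SAT solver returns one colouring, and a pattern in that colouring may be either an accident of the search or a feature of the equation. In this paper we show that one such pattern is forced, and we use this to prove sharp upper bounds on Rado numbers.

### 1.1. Combinatorial context

Throughout, $a$ and $b$ are coprime positive integers, and $2^{v_2(a)}$ is the largest power of $2$ dividing $a$. A colouring of $[1,N]=\{1,\dots,N\}$ is *good* if it has no monochromatic solution of $ax+ay=bz$. Thus $R_k(a,b)$ is the least $N$ with no good $k$-colouring. When $a<b<2a$ the equation is not regular, by Rado's theorem [11], so that theorem gives no upper bound.

In 1999, Harborth and Maasberg [4] determined every $R_2(a,b)$. In 2022, Chang, De Loera and Wesley [2] computed $R_3(a,b)$ for $a,b\le10$. They also proved formulas for several regular families, by finding finite sets of polynomials that cannot be 3-coloured. In 2025, Ahmed, Zaman and Bright [1] extended the table to $a\le15$, $b\le25$. They also

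- proved that $R_3(a,a+1)\ge a^3(a+1)$ for odd $a\ge7$,
- conjectured that $R_3(a,b)=a^3b$ for odd $a$ with $3\le a<b<2a$, and
- observed the values $a^3b/2$ for $a=6,10,14$ and $a^3b/4$ for $a=12$ in the same range of $b$, leaving general even $a$ open.

In 2026, Khamseh and Safareh [6] described the extremal 3-colourings for the regular equation $x+(k-1)y=z$. We know of no published upper bound on $R_3(a,b)$ for an infinite family of coprime pairs.

### 1.2. Our contributions

The colouring in [1] has three layers. Non-multiples of $a$ receive two colours, with opposite residue classes coloured differently. Multiples of $a$ that are not multiples of $a^2$ receive the third colour. Multiples of $a^2$ receive the first two colours again. A version of this construction works for all coefficients.

**Theorem 1.1.** *If $u$ is the odd part of $a$, then $R_3(a,b)\ge au\,R_2(a,b)$. For $3\le a<b<2a$ this gives $R_3(a,b)\ge a^3b/2^{v_2(a)}$.*

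Our question is whether a long good colouring can do without these layers. For $0<\varepsilon<1$, call a coprime pair $(a,b)$ *$\varepsilon$-extreme* if $b/a\in(1,1+\varepsilon)\cup(2-\varepsilon,2)$. This forces $a>1/\varepsilon$. Such pairs form a positive proportion of the coprime pairs with $a<b<2a$, and they include $(a,a+1)$ and $(a,2a-1)$ for all large $a$.

**Theorem 1.2.** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. Let $(a,b)$ be $\varepsilon$-extreme, let $N\ge a^3/\varepsilon$, and let $c$ be a good 3-colouring of $[1,N]$. Then the colours can be named $0,1,2$ so that, for some set $E=-E$ of at most $\eta a$ residue classes modulo $a$:*

1. *for $n\notin E$ with $bn\le N/2$, the colour $c(bn)$ is $1$ or $2$, depends only on $n \bmod a$, and differs on opposite classes;*
2. *$c(an)=0$ for all $n\notin E$ with $2a\le n\le N/a$;*
3. *$c(a^2n)\ne0$ for all $n$ with $6\le n\le N/a^2$.*

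The order $a^3$ of the threshold is best possible (Section 2.4). Part 3 allows no exceptional classes, and it yields exact values.

**Theorem 1.3.** *There is $\varepsilon>0$ such that $R_3(a,b)=a^3b$ for every $\varepsilon$-extreme pair with $a$ odd. In particular, $R_3(a,a+1)=a^3(a+1)$ for all large odd $a$.*

**Theorem 1.4.** *For every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-extreme pair satisfies*
$$2^{-v_2(a)}\le \frac{R_3(a,b)}{a^3b}\le 2^{-v_2(a)}+\eta .$$
*Consequently, for no $T$ does $R_3(a,a+1)$ agree with a polynomial on all large multiples $a$ of $T$.*

The proofs use compactness, so they give no numerical value of $\varepsilon$. The main tools are sumset theorems of Kneser [7], Kemperman [5] and Griesmer [3]. Sumset theorems have been applied before to 3-colourings of finite groups, for example in [9] and [10].

## 2. Constructions and Two-Colour Results

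### 2.1. The basic constraint

The solutions of $ax+ay=bz$ are the triples with $x+y=bt$ and $z=at$. If $c$ is good, then so is each dilate $n\mapsto c(mn)$. The dilates $f(t)=c(bt)$ and $g(t)=c(at)$ satisfy
$$f(x)=f(y)\ \Longrightarrow\ g(x+y)\ne f(x). \tag{1}$$

**Observation 2.1.** *If $f(x)=f(y+d)=1$ and $f(x+d)=f(y)=2$, then $g(x+y+d)\notin\{1,2\}$.*

So if $f$ uses two colours on an arithmetic progression, and $g$ uses the same two colours on its sumset, then $f$ changes colour at most once along the progression.

### 2.2. Two colours

The value $R_2(a,b)=ab$ for $3\le a<b<2a$ is a case of [4]. We include a proof because we need to know which integers it uses.

**Lemma 2.2.** *Let $3\le a<b<2a$, and let $w$ be an integer with $1\le w\le b/4$. A good colouring of $[1,b(a+w-1)]$ uses at least three colours on*
$$\{bt: w\le t\le a+w-1\}\cup\{at:2w\le t\le b+w-1\}.$$

*Proof.* Suppose only red and blue occur there. Define $f,g$ as above and put $B=b+w-1$. Say $f(w)$ is red, and let $k$ be maximal with $f$ red on $[w,k]$. Then $g$ is blue on $[2w,\min(2k,B)]$. If $2k\ge b-1$, then $(a\lfloor b/2\rfloor,a\lceil b/2\rceil,a^2)$ is a blue solution. Hence $2k+2\le b$, and $k<a$.

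By Observation 2.1, $f$ is blue on $[k+1,\min(a+w-1,B-k)]$. The right endpoint is at least $B/2$, so $g$ is red on $[2k+2,B]$. Thus $f(a)=g(b)$ is red, which forces $a>B-k$. Now $w\le B-a<k$, so $f(a)$, $f(B-a)$ and $g(B)$ are all red, contrary to (1). ∎

The case $w=1$ gives $R_2(a,b)\le ab$. For the lower bound, write $n<ab$ as $aj+bk$ with $0\le j<b$. Colour $n$ blue in the following cases, and red otherwise:

- $j=0$ and $k\ge a/2$;
- $1\le j\le b-a$;
- $b-a<j<a$ and $k\ge0$.

Then $z=at$ is blue exactly when $t<a$. Suppose $x,y$ have the same colour and $x+y=bt$. Either both have $j=0$ and $t=k_x+k_y$, or both have $b-a<j<a$ and $t=a+k_x+k_y$. In either case they are blue exactly when $t\ge a$. So the colouring is good.

### 2.3. Proof of Theorem 1.1 (lower bound for $R_3(a,b)$)

Let $h$ be a good colouring of $[1,R_2(a,b)-1]$ with colours $1,2$. For $n<auR_2(a,b)$ put
$$c(n)=\begin{cases}1&\text{if } 0<n\bmod u<u/2,\\ 2&\text{if } n\bmod u>u/2,\\ 0&\text{if } u\mid n \text{ and } au\nmid n,\\ h(n/au)&\text{if } au\mid n.\end{cases}$$
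Consider a monochromatic solution with $x+y=bt$ and $z=at$. If its colour is $0$, then $u\mid x+y$, so $au\mid z$, a contradiction.

Otherwise $au\mid z$, because $u\mid z$. Hence $u\mid x+y$. Opposite nonzero classes modulo $u$ have different colours, so $x$ and $y$ are multiples of $u$, and therefore of $au$. This contradicts the goodness of $h$. ∎

For example, $R_3(15,19)\ge64125$, so the entry $60750$ for this pair in [1, Table 2] cannot be correct.

### 2.4. Two further colourings

*The cubic threshold.* Let $3\le a<b<2a$ and $m=a+b$, with $3\nmid m$. Every solution satisfies $m\mid x+y+z$. Give the residues in $(0,m/3)$, $(m/3,2m/3)$ and $(2m/3,m)$ the colours $1$, $0$ and $2$, and give $mn$ the colour $h(n)$. Three integers of one colour have sum divisible by $m$ only if all three are multiples of $m$. So this is a good colouring of $[1,ab(a+b)-1]$.

The multiples of $a$ receive each colour about a third of the time. Thus Theorem 1.2 fails for $N=2a^3$. The resulting bound $ab(a+b)$ equals the value of $R_3$ in [1] for $(4,7)$, $(8,9)$, $(8,11)$ and $(8,15)$.

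*Polynomial certificates.* Given finitely many nonzero polynomials in $a$, colour each by its sign at a point of $(-1,0)$ where none vanishes. Then no identity $ax+ay=(a+1)z$ among them is monochromatic. So the method of [2] cannot prove any upper bound for $R_3(a,a+1)$.

## 3. General Results

We argue by contradiction and pass to a limit. Section 3.1 shows that all three colours occur in every short interval. Section 3.2 uses this to reduce the colouring to two possible shapes, and Section 3.3 excludes one of them. The theorems follow in Sections 3.4 and 3.5.

### 3.1. Passing to a limit

We work in an ultrapower of $\mathbb R$. A sequence of counterexamples with $\varepsilon\to0$ gives coprime infinite hyperintegers $a<b<2a$ and an internal good 3-colouring $c$ of $[1,N]$. Here $N/a^3$ is infinite and $\lambda=\operatorname{st}(b/a)\in\{1,2\}$. It suffices to prove the desired conclusion for $c$.

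Put
$$F(n)=c(bn),\qquad G(n)=c(an),\qquad M=\lfloor N/b\rfloor .$$
Both $F$ and $G$ are good, the pair $(F,G)$ satisfies (1), and $M/a^2$ is infinite.

The *position* of $n$ is $\operatorname{st}(n/M)$. So $F$ is defined up to position $1$, and $G$ up to position $\lambda$. A *window* is the set of integers with position in a given real open interval. By saturation, an internal set that meets every window about $x$ has an element at position $x$.

The letter $q$ always denotes a finite positive integer. On sets of hyperintegers, "almost every" refers to normalised counting (Loeb) measure.

**Lemma 3.1.** *There is a real $\delta\in(0,1)$ such that, for all $x\in(0,\delta)$, all $q$, and $m\in\{a,b,a+b\}$:*

- *(D1) each of $F,G$ takes all three colours on the multiples of $q$ at position $x$;*
- *(D2) each of $F,G$ takes at least two colours on the multiples of $qm$ at position $x$;*
- *(D3) every colour is taken by $F$ or $G$ at some multiple of $qm$ with position in $(0,x)$.*

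*Proof.* Let $h$ be an internal good 3-colouring of $[1,L]$, with positions measured relative to $L$. We prove the following for all sufficiently small $x>0$ and all $q$.

(a) If $L/a$ is infinite, then $h$ is not constant on the multiples of $q$ at position $x$.

(b) If $L/a^2$ is infinite, then $h$ takes all three colours on the integers at position $x$ that are divisible by $qa$ or $qb$.

Then (D1) follows from (b) for $F$ and $G$, (D2) from (a) for their dilates by $m$, and (D3) from (b) for $c(m\,\cdot)$.

If either statement fails, it fails on a sequence of windows tending to $0$. Each window has its own modulus, and we may assume the offending colour is the same for all of them.

Choose windows $W,W'$ from the sequence, and let $q$ be a common multiple of their moduli. If $\lambda=2$, take $W'=W$. If $\lambda=1$, take $W'$ to lie below a quarter of the length of $W$. In both cases $a(n+n')/b$ has its position in $W$ whenever $n$ and $n'$ lie in the middle thirds of $W$ and $W'$.

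For (a), take $n,n'$ divisible by $qb$. This gives a monochromatic solution.

For (b), Observation 2.1 shows that in one of the two middle thirds, $h$ changes colour at most once along the multiples of $qb$. So $h$ is constant on these multiples in a smaller window. As $W$ can be taken arbitrarily near $0$, this contradicts (a) for $h(b\,\cdot)$. ∎

### 3.2. A model on a compact group

We use the standard Fourier-analytic limit of a sequence of functions; compare [12].

Let $\mathbb T=\mathbb R/\mathbb Z$. The frequencies $\theta\in{}^*\mathbb T$ with $\|\theta\|=O(1/M)$ form a divisible torsion-free subgroup $D$. It therefore has a complement in ${}^*\mathbb T$, and the complement contains $\mathbb Q/\mathbb Z$.

Consider the normalised Fourier coefficients of the six colour classes of $F$ and $G$. By Bessel's inequality, they are infinitesimal outside countably many cosets of $D$. Choose a countable subgroup $\Gamma\supseteq\mathbb Q/\mathbb Z$ of the complement that meets all these cosets. Let $K$ be its compact dual, and define $\pi(n)\in K$ by $\pi(n)(\theta)=\operatorname{st}(\theta n)$.

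The open subgroups of $K$ are the annihilators $K_q$ of the elements $1/q$, and cosets of $K_q$ correspond to residue classes modulo $q$. By Weyl's criterion, the pair $(\text{position of }n,\pi(n))$ is equidistributed in $(0,2)\times K$.

Let $f_i(x)$ and $g_i(x)$, functions from $K$ to $[0,1]$, be the conditional probabilities of $F=i$ and $G=i$ given this pair. The choice of $\Gamma$ ensures that an indicator minus its conditional expectation is orthogonal to every internal character. Such a function contributes nothing to the normalised count of triples $(n,n',n+n')$. So (1) gives
$$\iint\langle f_i(x)*f_i(y),\,g_i(x+y)\rangle\,dx\,dy=0. \tag{2}$$

Call $x\in(0,\lambda/2)$ *regular* if $x$ is a Lebesgue point of each $f_i$ and $2x$ is a Lebesgue point of each $g_i$, viewed as maps into $L^1(K)$. Almost every $x$ is regular.

Statements about functions on $K$ are meant almost everywhere. Call a pair $f,g:K\to[0,1]$ *admissible* if $\langle f*f,g\rangle=0$ and, for every open subgroup, the averages $\bar f,\bar g$ over its cosets $\xi$ satisfy
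$$\bar f(\xi)+\bar f(-\xi)\le1,\qquad \bar f(\xi)+\bar g(\xi)\le1. \tag{3}$$

For regular $x<\delta/4$, each pair $(f_i(x),g_i(2x))$ is admissible. The orthogonality follows from (2). By (D1) there are multiples $s,y$ of $q$, at positions $2x$ and $x$, with $G(s)=F(y)=i$. Applying (1) to the pairs $(n,s-n)$ and $(n,y)$, with $n$ in a shrinking window about $x$, gives (3).

The following proposition is proved in Appendix A.

**Proposition 3.2.** *Let $(f_i,g_i)$, $i=0,1,2$, be admissible pairs with $\sum f_i=\sum g_i=1$. Then each $2f_i+g_i$ has average $1$ on every open subgroup. Moreover, one of the following holds.*

- *(A) Each nonzero $g_i$ equals $1$ on $(\xi+H)\cup(-\xi+H)$ for some $\xi\in K$ and some open subgroup $H$.*
- *(B) There are an open subgroup $H$, a continuous surjective homomorphism $\chi:H\to\mathbb T$, and closed arcs $I_0,I_1,I_2$ tiling $\mathbb T$, with lengths in $(0,1/2]$, such that on $H$ the functions $f_i$ and $g_i$ are the indicators of $\chi\in I_i$ and $\chi\notin I_i+I_i$.*

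### 3.3. Excluding three arcs

Alternative (B) is the shape of the first colouring in Section 2.4.

**Lemma 3.3.** *Alternative (B) holds at no regular $x_0<\delta/4$.*

*Proof.* Suppose it does, with $H=K_q$. The character $\chi$ is the restriction of some $\theta\in\Gamma$ of infinite order. We consider only multiples $n$ of $q$, and call $\operatorname{st}(\theta n)$ the *phase* of $n$.

For $x\in(0,\delta)$, let $Y_i(x)$ be the set of phases of those $n$ at position $x$ with $F(n)=i$. Define $S_i(x)$ in the same way for $G$. These sets are nonempty by (D1), and their graphs are closed by saturation. By equidistribution, each of the two triples covers $\mathbb T$.

If $O$ is a set of phases on which $F$ takes only the colour $i$ at position $x$, then (1) gives
$$(O+Y_i(y))\cap S_i(x+y)=\varnothing. \tag{4}$$

**Step 1: there are three arcs at every position.** We first show that $Y_i(x_0)=I_i$.

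Suppose $|I_i|<1/2$, and some $y$ at position $x_0$ has $F(y)=i$ and phase $\tau\notin I_i$. Then a subarc of $\tau+I_i$ lies outside $I_i+I_i$. So $F(n)=G(n+y)=i$ for a positive proportion of $n$ near $x_0$, contrary to (1). Thus $Y_i(x_0)\subseteq I_i$.

At most one arc has length $1/2$. If $I_i$ does, then $F$ takes only the colour $i$ on its interior $I_i^\circ$ at position $x_0$. By (4), $Y_i(x_0)$ lies in a closed half circle, so it equals $I_i$. Since the sets $Y_i(x_0)$ are closed and cover $\mathbb T$, the claim follows.

For $y<\delta/2$, (4) now gives
$$|I_i|+|Y_i(y)|\le|I_i^\circ+Y_i(y)|\le1-|S_i(x_0+y)|.$$
The first inequality is the elementary one on the line, obtained by cutting the circle at a point of $S_i(x_0+y)$. It is strict unless $Y_i(y)$ is an arc or a point. Summing over $i$ forces equality throughout.

So the $Y_i(y)$ are arcs or points whose lengths $\ell_i(y)$ sum to $1$. Since their graphs are closed, they vary continuously with $y$.

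The same argument applies with $x_0$ replaced by any $x<\delta/2$ at which all three lengths are positive. It gives
$$\ell_i(x)+\ell_i(y)+|S_i(x+y)|=1.$$
Letting $x$ vary near $x_0$ shows that $\ell_i$ is affine. Being nonnegative and not identically zero, $\ell_i$ is positive on all of $(0,\delta/2)$.

Hence, for every $x<\delta/2$, if $Y_i(x)=[p,p']$ then $S_i(2x)=[2p',2p+1]$. In particular, the $S_i$ occur in the opposite cyclic order to the $Y_i$. The nonnegative affine function $1-2\ell_i$ is either always positive or always zero. In the second case we call $i$ a *half colour*. There is at most one half colour.

**Step 2: a relation between $a\theta$ and $b\theta$.** Let
$$\Lambda=\{(k,l)\in\mathbb Z^2:\|(ka+lb)q\theta\|=O(b/M)\}.$$
Suppose $\Lambda$ has rank $2$. Lift $\theta$ to a hyperreal. For some finite $Q\ge1$ we have $Qa\theta=n_1+e_1$ and $Qb\theta=n_2+e_2$, with hyperintegers $n_j$ and $e_j=O(b/M)$. The hyperinteger $bn_1-an_2$ is $O(b^2/M)$, so it is zero. Then $a\mid n_1$ and $\|Q\theta\|=O(1/M)$, contrary to $\Gamma\cap D=0$.

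After replacing $q$ by a multiple, we may therefore assume that $\Lambda$ is $0$, or is generated by a coprime pair $(k,l)$. We keep the sets $Y_i,S_i$ already defined.

Fix $x<\delta/4$, and consider the multiples $t$ of $q$ for which $at$ has position $x$. By Weyl's criterion and saturation, the pairs $(\varphi,\psi)$ of phases of $(at,bt)$ fill $\mathbb T^2$ if $\Lambda=0$. Otherwise they fill a circle $k\varphi+l\psi=\text{const}$.

Since $F(at)=G(bt)$, all these pairs lie in $\bigcup_iY_i(x)\times S_i(\lambda x)$. So $\Lambda\ne0$, and there are three cases.

- If $kl\ne0$, no $S_i$ is a point, so there is no half colour. As $\varphi$ passes once through the three arcs $Y_i$, the phase $\psi$ passes once through the arcs $S_i$, going backwards. Hence $k=l$. Put $m=a+b$.
- If $l=0$, the constant $\varphi$ lies in $Y_i(x)$ for every $i$ that is not a half colour. So there is a half colour, and $\varphi$ is the common endpoint of the other two arcs. Put $m=a$.
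- If $k=0$, then $\varphi$ takes every value. Put $m=b$.

**Step 3: the contradiction.** In each case $\|qm\theta\|=O(m/M)$. So there is a real $\beta$ such that all multiples of $qm$ at position $x$ have phase $\beta x$.

For $x<\delta/4$, (D2) shows that $\beta x$ is a common endpoint of two arcs $Y_i(x)$. By continuity these are always the same two, say $Y_1$ and $Y_2$. Thus $F$ omits colour $0$ on these multiples of $qm$.

Suppose neither $1$ nor $2$ is a half colour. Then $\beta x+1/2\in Y_0(x)^\circ$, so $2\beta x\notin S_0(2x)$. Hence $G$ also omits colour $0$ on these multiples, contrary to (D3).

So we may assume that $1$ is a half colour. By Step 2, this requires $m=b$. Fix $w\in(0,\delta/4)$ and write $Y_1(w)=[p,p+1/2]$. Take a multiple $t$ of $q$ such that $at$ has position $w/2$ and phase in
$$(p/2,\ p/2+1/4)\ \cup\ (p/2+1/2,\ p/2+3/4).$$
Every such phase occurs. We have $F(2at)=1$, and $F$ is good, so $F(bt)=2$.

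The sums of one phase from each of the two arcs cover $Y_2(w)^\circ$. So for suitable $t,t'$, the solution $(bt,bt',a(t+t'))$ has colour $2$ under $F$, a contradiction. ∎

### 3.4. Proofs of Theorems 1.2 and 1.3 (rigidity and exact values)

*Proof of Theorem 1.2.*

**Step 1: $G$ is almost constant near $0$.** At every regular $x<\delta/4$, alternative (A) holds. Suppose $g_i(2x)=1$ on $\pm\xi+K_q$. Then every multiple of $q$ at position $4x$ is a sum of two integers of $G$-colour $i$. Since $G$ is good, it omits colour $i$ on the multiples of $qa$ at position $4x/\lambda$.

By (D2), this happens for only one colour $i=i(x)$. Hence $g_i(2x)=1$ on all of $K$. By Proposition 3.2, $f_i(x)=0$ and the other two $f_j(x)$ have average $1/2$.

Let $x'<x$ be regular. By (D1) there is $y$ at position $2x-x'$ with $F(y)=i(x)$. Then (1) gives $f_{i(x)}(x')=0$, so $i(x')=i(x)$. Call this colour $0$, and replace $\delta$ by $\delta/4$. At positions below $\delta$, we now have $G=0$ and $F\ne0$ almost everywhere.

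For $\delta\le X\le\lambda$, let $\mathcal S(X)$ be the statement that $G=0$ almost everywhere at positions below $X$. We have proved $\mathcal S(\delta)$.

**Step 2: the multiples of $a$.** Assume $\mathcal S(X)$. If $at$ has position in $(0,X)$, then $bt$ is a sum of two integers of $G$-colour $0$. So $G(at)\ne0$.

We claim that $G$ takes both colours $1$ and $2$ on the multiples of $qa$ in every window $W$ inside $(0,X)$. Suppose it takes only the colour $j$. Choose a multiple $y$ of $qa$ with $G(y)=j$. If $\lambda=2$, take $y$ in the middle of $W$. If $\lambda=1$, take $y$ at a sufficiently small position, using (D2).

Now choose $n$ in the middle of $W$ with $qab\mid n+y$. Then $n$ and $a(n+y)/b$ are multiples of $qa$ in $W$, and we have a monochromatic solution. This proves the claim.

**Step 3: $F$ is almost periodic modulo $a$.** Let $\omega(n)$ be $1$, $-1$ or $0$ according as $F(n)$ is $1$, $2$ or $0$. Let $s$ have position in $(0,\delta)$.

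If $G(s)=1$, then $\omega(n)+\omega(s-n)\le0$ for almost every $n<s$. If $G(s)=2$, the reverse inequality holds. Both colours occur at the position of $s$, so $\omega$ has infinitesimal mean on $[1,s]$. Therefore
$$G(s)\ne0\ \Longrightarrow\ \omega(s-n)=-\omega(n)\ \text{ for almost every } n<s. \tag{5}$$

Let $L=\lfloor\delta M/2\rfloor$, and let $\mu_r$ be the mean of $\omega$ on the class $r\bmod a$ in $[1,L]$. Averaging (5) over the multiples $s$ of $a$ shows that the mean of $\mu_r\mu_{-r}$ over $r$ is infinitely close to $-1$. So there is an internal $\sigma:\mathbb Z/a\to\{\pm1\}$ such that $\sigma(-r)=-\sigma(r)$ for almost every $r$, and $\omega(n)=\sigma(n)$ for almost every $n\le L$.

Let $P$ be the group of all $d\in\mathbb Z/a$ such that $\sigma(r+d)=\sigma(r)$ for almost every $r$. It is a countable intersection of internal sets, so it is measurable.

Suppose $P$ has positive measure. Then it has finite index $q$, and contains the multiples of $q$. So $\sigma$ is almost everywhere constant on these multiples, contrary to its oddness. Hence $P$ is null.

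By (5), any $s\le L$ at a positive position with $G(s)\neq0$ has its residue in $P$. Since $b$ is a unit modulo $a$, it follows that
$$F(at)=G(bt)=0\quad\text{for almost every }t\le L/b. \tag{6}$$

**Step 4: exact periodicity.** Assume $\mathcal S(X)$, and let $M'\le M$ have position in $(0,X)$.

Suppose $F(y)=0$ for some $y\le M'$. By (1) and (6), $G(y+at)\ne0$ for almost every $t\le\kappa M/a$. Here $\kappa>0$ is a real number, independent of $y$, chosen so small that these positions stay below $X$. By $\mathcal S(X)$, such integers $y$ therefore occupy only a null set of classes modulo $a$.

Suppose the classes $r$ and $-r$ contain no such $y$. We claim that $F$ is constant on the class $r$ in $[1,M']$. If not, there are $n,n+a\le M'$ in this class with $F(n)\ne F(n+a)$. By Step 2, there is a multiple $s$ of $a$, at a position slightly above that of $n$, with $G(s)=F(n)$ and $G(s+a)=F(n+a)$. Then $s-n\in[1,M']$ lies in the class $-r$ and can take no colour.

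So, outside a null set of classes, $\omega(n)=\sigma(n)$ for *every* $n\le M'$.

Let $2a\le s\le\min(2M'-2a,N/a)$, with $s\bmod a\notin P$. The classes $r$ with $\sigma(r)=\sigma(s-r)$ have positive measure. Since $\sigma$ has mean zero, both signs occur on them with equal measure. So $s$ is a sum of two integers within $a$ of $s/2$ that have $F$-colour $1$, and also of two such integers that have $F$-colour $2$. Hence
$$G(s)=0. \tag{7}$$

**Step 5: the whole interval.** By (7), $\mathcal S(X)$ implies $\mathcal S(\min(2X,\lambda))$. After finitely many steps we obtain $\mathcal S(\lambda)$.

Apply Step 4 once more, with $M'=\lfloor2M/3\rfloor$ if $\lambda=1$ and $M'=M$ if $\lambda=2$. In both cases $2M'-2a\ge N/a$. For $\lambda=2$ this holds because $2N/b-N/a\ge N/(ab)$. This proves parts 1 and 2, since a null set of classes lies in an internal symmetric set of size at most $\eta a$.

Finally, let $6\le n\le N/a^2$. The integers within $a$ of $bn/2$ lie in $[2a,N/a]$, because $N/a-Nb/(2a^2)\ge N/(2a^2)$. Choose two of them with sum $bn$ and with residues outside $P$. Both have $G$-colour $0$, so $c(a^2n)=G(an)\ne0$. This is part 3. ∎

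*Proof of Theorem 1.3.* Take $\varepsilon\le1/6$ from Theorem 1.2 with $\eta=1/2$. Suppose $c$ is a good 3-colouring of $[1,a^3b]$. Since $b>1/\varepsilon$, that theorem applies. The good colouring $n\mapsto c(a^2n)$ of $[1,ab]$ then uses only two colours on the multiples of $a$ and of $b$. This contradicts Lemma 2.2 with $w=1$. The lower bound is Theorem 1.1. ∎

### 3.5. Proof of Theorem 1.4 (even $a$)

Fix $e\ge1$ and $0<\eta\le1/2$. We show that, for sufficiently small $\varepsilon$, every $\varepsilon$-extreme pair with $2^e\mid a$ satisfies
$$R_3(a,b)\le(1+\eta)a^3b/2^e. \tag{8}$$
This suffices for the stated bounds. Indeed, choose $e_0$ with $2^{1-e_0}\le\eta$. Use (8) with $e=\min(v_2(a),e_0)$ for even $a$, Theorem 1.3 for odd $a$, and Theorem 1.1 for the lower bound.

If (8) fails, we are in the setting of Section 3.1 with $N=\lfloor(1+\eta)a^3b/2^e\rfloor$, and $b$ is odd. Put $v=a/2^e$, $F'(n)=F(vn)$ and $G'(n)=G(vn)$. From now on, give $n$ the position of $vn$. Section 3.4 provides three facts.

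- $F'=0$ almost everywhere on the multiples of $2^e$, by (7) and $F(at)=G(bt)$.
- $G'(2^et)\ne0$ for $t\ge6$.
- $G'$ takes both colours $1$ and $2$ on the multiples of any $q$, at every position in $(0,\lambda)$.

**Lemma 3.4.** *Let $r_1,r_2$ be classes modulo $q$ that each contain a multiple of $2^{e+1}b$. There is no window inside $(0,\lambda)$ in which $G'=1$ throughout the class $r_1$ and $G'=2$ throughout the class $r_2$.*

*Proof.* For $2^e\mid t$, the colours $G'(bt)$ and $G'(2at)$ are $1$ and $2$ in some order. By Observation 2.1, $G'$ therefore changes colour at most once along the multiples of $2^{e+1}a$.

Suppose such a window exists. Fix a subwindow $W$ and $i\in\{1,2\}$. If $\lambda=2$, let $n=y$ be a multiple of $2^{e+1}b$ in $W$ that lies in the class $r_i$. If $\lambda=1$, let $y$ be a multiple of $q$ of colour $i$ at a sufficiently small position. Then take $n$ in the middle of $W$, in the class $r_i$, with $2^{e+1}b\mid n+y$.

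In both cases $a(n+y)/b$ is a multiple of $2^{e+1}a$ in $W$ whose colour is not $i$. So both colours occur on these multiples in every subwindow, a contradiction. ∎

Build the model of Section 3.2 for $(F',G')$. Fix a regular $x$, and write $f_i$ for $f_i(x)$. Below, $d$ ranges over the finite divisors of $b$, and "for large $d$" means for all those divisible by some fixed one.

**Lemma 3.5.** *For $0\le j\le e$, the average of $f_0$ on $K_{2^jd}$ exceeds $1/2$ for large $d$.*

*Proof.* The case $j=e$ is the first fact above. Assume the statement for some $j\ge1$, and let $C_d=K_{2^{j-1}d}\setminus K_{2^jd}$. This is a single coset of $K_{2^jd}$, and $C_d=-C_d$. It is enough to show that $f_1+f_2$ has average at most $1/2$ on $C_d$ for large $d$.

By the third fact, $f_1$ and $f_2$ satisfy the first inequality in (3). So each has average at most $1/2$ on $C_d$. We may therefore assume that neither vanishes on any $C_d$.

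Take $d$ large, and suppose that the average of $f_1+f_2$ on $C_d$ exceeds $1/2$. For $i=1,2$, let $A_i$ be the set of density points of $\{f_i>0\}\cap C_d$, as in Appendix A. By induction, $f_0*f_0>0$ throughout $K_{2^jd}$.

The three open sets $\{f_i*f_i>0\}$ have no common point, since $\sum g_i(2x)=1$. So $A_1+A_1$ and $A_2+A_2$ are disjoint. Equivalently, $A_1-A_2$ is disjoint from its negative. In particular, it has relative measure at most $1/2$ in $K_{2^jd}$.

By Theorem A.1, $A_1-A_2$ is a union of cosets of some $H=K_{2^jdm}$. It contains at most $(m-1)/2$ of them. By the same theorem, the numbers of cosets met by $A_1$ and by $A_2$ add up to at most $(m+1)/2$.

The mass of $f_1+f_2$ on $C_d$ exceeds that of $m/2$ cosets. So $m$ is odd, and $f_i$ has average greater than $1/2$ on every coset met by $A_i$.

Let $d'=\gcd(b,dm)$, and choose such a coset $\xi_i$ inside $C_{d'}$ for each $i$. On the class $2\xi_i$, in a small window about $2x$, the pigeonhole principle and (1) exclude both colours $0$ and $i$ for $G'$.

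This class contains a multiple of $2^{e+1}b$, because $\gcd(2^{e+1}b,2^jdm)=2^jd'$ divides $2\xi_i$. This contradicts Lemma 3.4. ∎

Now let $n$ be a multiple of $b$ with position in $(0,\lambda)$. Write its position as $x+x'$, with $x$ and $x'$ regular. By Lemma 3.5 with $j=0$, there is $d\mid b$ such that $F'=0$ on more than half of the multiples of $d$ in small windows about both $x$ and $x'$. Hence $G'(n)\ne0$.

By the second fact, $G'$ also omits colour $0$ on the multiples of $a$. This contradicts Lemma 2.2 for $G'$, with $w=\lfloor\eta a/2\rfloor$, and proves (8).

Finally, $R_3(a,a+1)/a^4$ tends to $2^{-v_2(T)}$ along the odd multiples of $T$, and to half of that along the odd multiples of $2T$. No polynomial behaves in this way. ∎

## 4. Conclusion

When $b/a$ is close to an end of $(1,2)$, the layers found in [1] appear in every good 3-colouring of length at least a large multiple of $a^3$. For these ratios, this determines $R_3(a,b)$ exactly for odd $a$, and up to $o(a^4)$ for even $a$.

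We have not proved the conjecture of [1] for the remaining ratios in $(1,2)$. The main obstacle is Lemma 3.1, whose proof uses the special form of the limiting equations $x+y=z$ and $x+y=2z$. We also leave open whether $R_3(a,b)=a^3b/2^{v_2(a)}$ holds exactly whenever $a<b<2a$ and the odd part of $a$ is large.

## Appendix A. Proof of Proposition 3.2

### A.1. Sumset theorems

Let $\mu$ be Haar probability measure on a compact abelian group, and let $\mu_*$ be inner measure. The sets $A,B$ are measurable and have positive measure.

**Theorem A.1** (Kneser [7]; see [3, Proposition 1.1]). *If $\mu_*(A+B)<\mu(A)+\mu(B)$, then the stabiliser $H$ of $A+B$ is open, and*
$$\mu(A+B)=\mu(A+H)+\mu(B+H)-\mu(H).$$

In a finite group, it follows that $|A+B|\ge|A|+|B|-1$ whenever $A+B$ has trivial stabiliser.

**Theorem A.2** (Griesmer [3, Theorem 1.3], for equal summands). *If $\mu_*(A+A)=2\mu(A)$, then one of the following holds, where $H$ denotes an open subgroup.*

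- *(P) Up to a null set, $A$ is a union of cosets of $H$.*
- *(E) There are measurable $A',B'\supseteq A$ with $\mu_*(A'+B')=\mu_*(A+A)<\mu(A')+\mu(B')$.*
- *(K) Up to a null set, $A$ is a translate of $\chi^{-1}(I)$, for an arc $I$ and a continuous surjective homomorphism $\chi:H\to\mathbb T$.*
- *(QP) $H$ is proper and, outside one coset of $H$, the set $A$ is a union of cosets up to a null set.*

**Theorem A.3** (Kemperman–Scherk and Kemperman [5]; see [8, Theorems B and C]). *Let $X$ be a subset of a finite abelian group $Z$, with $X\cap-X=\{0\}$. Then $|X+X|\ge2|X|-1$. Suppose equality holds, $X$ generates $Z$, and $X+X\ne Z$. Then either $X=\{0,d,\dots,kd\}$, or $X\setminus L$ is a union of $L$-cosets for some nonzero proper subgroup $L$.*

To obtain this form from Kemperman's theorem, note that $X$ contains no nonzero subgroup, so the exceptional coset in that theorem is the one containing $0$. Our hypotheses exclude the elementary pairs of types I, III and IV. In type II, $0$ must be an endpoint of the progression.

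We also use *density points*. Let $f\ge0$ be bounded on the metrizable group $K$. Averages over shrinking symmetric neighbourhoods converge in $L^1$, and so almost everywhere along a subsequence. Let $A$ be the set of points of $\{f>0\}$ at which this set has density $1$ along that subsequence. Then $A$ has full measure in $\{f>0\}$, and $A+A\subseteq\{f*f>0\}$.

### A.2. One colour

**Lemma A.4.** *Every admissible pair satisfies $2\int f+\int g\le1$. Suppose that equality holds, $g\ne0$, and $f$ vanishes on no open subgroup. Then one of the following holds.*

*(i) $f$ and $g$ are the indicators of $\chi\in I$ and $\chi\notin I+I$, for a continuous surjective homomorphism $\chi:K\to\mathbb T$ and an arc $I$ with $0<|I|<1/2$.*

*(ii) Outside some proper open subgroup $H$, the function $f$ is the indicator of a union of cosets of $H$.*

*Proof.* The inequality is clear from (3) if $f=0$ or $g=0$, so assume that neither holds. For an open subgroup $H$, let $X,T\subseteq K/H$ be the supports of $\bar f$ and $\bar g$.

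*Case 1: $(X+X)\cap T=\varnothing$ for some $H$.* Take $H$ maximal, of index $m$; necessarily $m>1$. By maximality, both $X+X$ and $T-X$ have trivial stabiliser. Hence $2|X|+|T|\le m+1$.

If $0\in X$, then $\bar f(0)\le1/2$ by (3). So $\sum(2\bar f+\bar g)\le m$, and equality forces (ii).

If $0\notin X$, only the inequality is needed, and we may assume that $2|X|+|T|=m+1$. The set $T-X$ is disjoint from $X$ and has at least $m-|X|$ elements, so it contains $0$. At a point of $X\cap T$, (3) gives $2\bar f+\bar g\le2$. Again $\sum(2\bar f+\bar g)\le m$.

*Case 2: there is no such $H$.* Let $A$ be the set of density points of $\{f>0\}$, so that $g$ vanishes on $A+A$. If $\mu_*(A+A)<2\mu(A)$, or if (E) holds, then Theorem A.1 puts us in Case 1. Therefore
$$2\int f+\int g\le2\mu(A)+1-\mu_*(A+A)\le1 .$$
If equality holds, then $f=1_A$, $g=1-1_{A+A}$, and Theorem A.2 applies.

By hypothesis and (3), $0<\bar f(0)\le1/2$ for every $H$. This excludes (P). It also shows that the distinguished coset in (K) or (QP) is $H$ itself. So (K) with $H=K$ gives (i), and the remaining possibilities give (ii). ∎

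### A.3. Three colours

Admissibility passes to open subgroups. On any open subgroup, the averages of the three functions $2f_i+g_i$ sum to $3$. By Lemma A.4, each of them equals $1$. This is the first assertion of Proposition 3.2.

Suppose (A) fails for colour $0$. Then $f_0$ vanishes on no open subgroup, since $g_0$ would equal $1$ there. Replace $K$ by an open subgroup of largest index outside which $g_0$ vanishes, and apply Lemma A.4 to colour $0$. We show that (ii) is impossible and that (i) gives (B).

**Alternative (ii) is impossible.** Choose $H$ maximal in (ii), of index $m$, and let $X\ni0$ be the support of $\bar f_0$. By (3), $X\cap-X=\{0\}$.

Comparing the averages of $2f_0+g_0$ on $K$ and on $H$ gives
$$\sum_{\xi\ne0}\bar g_0(\xi)=m-2|X|+1.$$
Also, $\bar g_0$ vanishes on $(X+X)\setminus\{0\}$. By Theorem A.3, $|X+X|=2|X|-1$ and $\bar g_0=1$ outside $X+X$.

By the choice of $K$, we have $X+X\ne K/H$. Since (A) fails for colour $0$, the set $X$ generates $K/H$. Theorem A.3 and the maximality of $H$ now identify $K/H$ with $\mathbb Z/m$ so that $X=\{0,1,\dots,k\}$, where $k\ge1$ and $m\ge2k+2$.

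Thus $f_1+f_2=1$ on the cosets $k+1,\dots,m-1$, and $g_1+g_2=1$ on the cosets $1,\dots,2k$. For $k<j<m$ put $p_j=\bar f_1(j)$. Applying (3) to both colours gives
$$p_j+p_{m-j}=1\qquad(k<j<m-k). \tag{9}$$
For $k<j,j'<m$ with $m<j+j'\le m+2k$, orthogonality gives two rules.

- (R1) If $p_j=1$ and $p_{j'}>0$, then $g_2=1$ on the coset $j+j'$.
- (R2) If $g_2=1$ on the coset $j+j'$ and $p_j<1$, then $p_{j'}=1$.

Let $j_0=\lfloor m/2\rfloor+1$. Exchanging colours $1$ and $2$ if necessary, assume $p_{j_0}\ge1/2$.

Restrict $f_1,f_2$ to the coset $j_0$. On the coset $2j_0$, the difference $f_1*f_1-f_2*f_2=(f_1+f_2)*(f_1-f_2)$ is a nonnegative constant. At almost every point of this coset, one of the two convolutions vanishes. So $f_2*f_2=0$ there, and $p_{j_0}=1$. By (9), $p_{j_0-1}$ is $0$ for odd $m$ and $1/2$ for even $m$.

Suppose $p_j=1$, where $j_0\le j<\lceil m/2\rceil+k$. By (R1), $g_2=1$ on the coset $j_0+j=(j_0-1)+(j+1)$. By (R2), $p_{j+1}=1$. Hence $p_j=1$ for $j_0\le j\le\lceil m/2\rceil+k$.

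Now (R1) gives $g_2=1$ on all the cosets $1,\dots,2k$. For even $m$, the coset $1$ is obtained as $j_0+(j_0-1)$.

Since $k+1\le2k$, the second inequality in (3) gives $p_{k+1}=1$. If $p_j=1$ with $k<j<m-k$, then $p_{m-j}=0$ by (9), and (R2) on the coset $1$ gives $p_{j+1}=1$. So $p_j=1$ for all $k<j<m-k$, contradicting (9).

**Alternative (i) gives (B).** Now $f_0$ and $g_0$ have positive average on every coset of every open subgroup. So for $i=1,2$, neither $f_i$ nor $g_i$ equals $1$ on such a coset.

By the first assertion of the proposition, $f_i$ therefore vanishes neither on an open subgroup nor outside a proper one. This rules out (ii) for colour $i$. Hence every colour with $g_i\ne0$ satisfies (i), with some character $\chi_i$.

For these colours, the Fourier transform of $g_i$ is supported on $\mathbb Z\chi_i$ and is nonzero at $\chi_i$. Choose $i$ with $\mathbb Z\chi_i$ maximal. Since the three functions $g_0,g_1,g_2$ sum to $1$, some other colour $j$ with $g_j\neq0$ has $\chi_j=\pm\chi_i$. So $f_i$ and $f_j$ are given by arcs $I_i,I_j$ for a single character $\chi$. The third colour $l$ occupies their complement, which consists of one or two arcs.

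Suppose $g_l\ne0$ and there are two arcs. Then $\chi_l=\pm2\chi$, so $I_j=I_i+1/2$. This gives $g_i=g_j$, which is impossible.

Suppose instead that $g_l=0$. Then $I_i+I_i$ and $I_j+I_j$ are complementary. After a translation, $I_i=[0,\alpha]$, and $I_j$ is $[\alpha,1/2]$ or $[1/2+\alpha,1]$. So $I_i$ and $I_j$ are adjacent.

In both cases the third colour occupies a single arc, and (B) holds. ∎
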